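\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{{\cal S}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cB}{{\cal B}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\Be}{{\bf e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Moves of degree two for toric homogeneous Markov chain models with any number of states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fibers of the toric homogeneous Markov chain model for $n$ paths of length $T$ on $S$ states. Suppose that the observed transitions form a strongly connected aperiodic graph and that each occurs at least $n(S\log nT)^C$ times, where $C$ is an absolute constant. Then moves of degree at most two connect the whole fiber, and resampling two paths at a time has relaxation time $\Theta(n)$, uniformly in $S$ and $T$. Without initial parameters the relaxation time is $O(Sn^4)$. In both models the conditional distribution can be approximately sampled in time polynomial in $S$, $n$ and $T$. Connectivity fails if the threshold is lowered to $n/4$. We also show that, for $T\ge4$, moves of degree at most two connect every fiber once a fixed set of $O(S^8)$ auxiliary paths is added.
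\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent paths $\omega=(s_1,\dots,s_T)$ on the state space $\cS=\{1,\dots,S\}$. The toric homogeneous Markov chain (THMC) model is
\begin{equation}\label{eq:with}
p(\omega)\propto\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
and the THMC model without initial parameters is
\begin{equation}\label{eq:without}
p(\omega)\propto\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T}.
\end{equation}
Model \eqref{eq:with} has the same sufficient statistic as the ordinary homogeneous Markov chain. An exact test of either model requires samples from the conditional distribution given the sufficient statistic. The method of Diaconis and Sturmfels \cite{DS} obtains them by a random walk whose steps come from a Markov basis.

Takemura and Hara \cite{TH} found Markov bases of \eqref{eq:with} for $S=2$ and for $T=3$, and posed the problem for general $S$ and $T$. Hara and Takemura \cite{HT} treated \eqref{eq:without} for $S=2$. For \eqref{eq:without} with three states and no self-transitions, Haws et al.\ \cite{HMTY} proved that degree six suffices. Nor\'en \cite{No} lowered this to two, and exhibited an indispensable move of degree four for four states. Families of relations for higher order chains and forbidden transitions appear in \cite{Ga}.

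For a single path, counting and sampling are possible for every $S$, because the paths with given transition counts are Eulerian trails \cite{Wh,KMUW,An}. Monte Carlo tests for one or several sequences were developed in \cite{BM}. For several paths with pooled counts, the trails must all have the same length, and the Eulerian methods do not control this constraint. Dynamic programming does, but it takes time $(nT)^{O(S^2)}$.

In this paper we treat both models for arbitrary $S$. We give an explicit condition on the transition counts under which moves of degree at most two connect the fiber and mix rapidly from every starting point. The condition allows any number $n\ge2$ of paths, structural zeros, and counts of very different magnitudes. For fixed $S\ge6$ it is optimal up to a power of $\log nT$. For all remaining fibers we restore connectivity by a fixed set of auxiliary paths. Positivity conditions and relaxations of a fiber have been used to simplify Markov bases of other models, for example in \cite{HTY} and \cite{BB}.

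Section 2 introduces the sampler and recalls how to count paths. Section 3 states the results and Section 4 proves them. Section 5 gives an example of a disconnected fiber, and Section 6 lists remaining questions.

\section{Preliminaries}
\subsection{Notation and terminology}

We assume $S,n\ge2$. Constants in $O(\cdot)$ are absolute. The \emph{count matrix} $x=(x_{ij})$ of a path records how often each transition $i\to j$ occurs. We write $x_{i+}$ and $x_{+i}$ for row and column sums, $|x|$ for the sum of the entries, and $p_{ij}(x)=x_{ij}/x_{i+}$. A \emph{circulation} is a matrix with $x_{i+}=x_{+i}$ for all $i$. Cycles are directed, include loops, and are identified with their count matrices.

A \emph{sample} is an ordered $n$-tuple of paths, and a \emph{table} is a multiset of paths. The sufficient statistic of \eqref{eq:without} is the sum $b$ of the count matrices. That of \eqref{eq:with} also includes the initial frequencies. A \emph{fiber} consists of all tables with a given sufficient statistic. A \emph{move} of degree at most $d$ replaces at most $d$ paths and preserves the sufficient statistic.

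Fix a nonempty fiber, and let $\Omega$ be the corresponding set of samples. Under the model the conditional distribution on $\Omega$ is uniform. Let $G$ be the directed graph on $\cS$ with edge set $E=\{(i,j)\mid b_{ij}>0\}$. Put $\Delta_i=b_{i+}-b_{+i}$. This is the number of paths starting at $i$ minus the number ending at $i$.

\subsection{The pair sampler}

In any set of $n$-tuples, a \emph{pair fiber} of $\{k,l\}$ is a maximal subset whose members agree outside the coordinates $k$ and $l$. The \emph{pair sampler} on $\Omega$ chooses $\{k,l\}$ uniformly and moves to a uniform element of the current pair fiber. Each step is a move of degree at most two. The \emph{relaxation time} $t_{\rm rel}$ is the reciprocal of the spectral gap of this chain.

For a countable set of $n$-tuples with positive summable weights $w$, put
\[
\|f\|_w^2=\sum_Xw(X)f(X)^2,\qquad
\cE(f)=\sum_{\cF}\min_{\mu\in\R}\sum_{X\in\cF}w(X)(f(X)-\mu)^2,
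\]
where the outer sum runs over all pairs and all their pair fibers. Thus $\cE$ is the quadratic form of $\cL=\sum_{k<l}(I-E_{kl})$, where $E_{kl}$ is the conditional expectation given the coordinates other than $k,l$. The \emph{gap} of the weighted set is the largest $\lambda$ such that $\cE(f)\ge\lambda\|f\|_w^2$ for all $f$ of mean zero. For $\Omega$ with unit weights, $t_{\rm rel}=\binom n2/\lambda$.

\subsection{Classes of paths}

The \emph{class} of a path is the triple $(x,s,t)$ of its count matrix, initial state and terminal state. By Euler's theorem, a nonnegative integer matrix with $|x|=T-1$ and connected support belongs to a path from $s$ to $t$ if $s$ lies in the support and $x_{i+}-x_{+i}=1_{i=s}-1_{i=t}$ for all $i$. Whittle's formula \cite{Wh}, combined with the matrix-tree theorem, gives the size of the class:
\begin{equation}\label{eq:whittle}
W(x,s,t)=\tau_t(x)\frac{\prod_ix_{i+}!}{\prod_{i,j}x_{ij}!}.
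\end{equation}
Here $\tau_t(x)$ is the sum, over spanning trees of the visited states directed towards $t$, of the product of $p_{ij}(x)$ over the edges of the tree. Put $H(x)=-\sum x_{ij}\log p_{ij}(x)$. The usual bounds for multinomial coefficients and $T^{-S}\le\tau_t(x)\le1$ give
\begin{equation}\label{eq:types}
T^{-2S^2}e^{H(x)}\le W(x,s,t)\le e^{H(x)}.
\end{equation}
The function $H$ is homogeneous of degree one. Define
\[
J(x,y)=H(x+y)-H(x)-H(y).
\]
This is the sum of the Kullback--Leibler divergences of the rows of $p(x)$ and $p(y)$ from the rows of $p(x+y)$, weighted by $x_{i+}$ and $y_{i+}$. The divergence of $p$ from $q$ is at least $\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, so
\begin{equation}\label{eq:hel}
\min(x_{i+},y_{i+})\Bigl(\sqrt{p_{ij}(x)}-\sqrt{p_{ij}(y)}\Bigr)^2\le2J(x,y).
\end{equation}

Finally, cut a path at its first visit to each state, and erase the cycles in each piece. The result, called a \emph{skeleton}, has at most $S^2$ transitions, the same endpoints and the same set of visited states. The erased transitions form a circulation. Removing cycles greedily from it, we obtain
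\begin{equation}\label{eq:skeleton}
x=x^0+\sum_hm_hC_h,
\end{equation}
where $x^0$ is the count matrix of the skeleton and the $C_h$ are at most $S^2$ simple cycles with positive integer multiplicities.

\section{Main results}

For two states the following is known.

\begin{proposition}[\cite{TH,HT}]
For $S=2$, model \eqref{eq:with} has a Markov basis of degree at most two, and model \eqref{eq:without} has one of degree at most three.
\end{proposition}

Our main theorem holds for every $S$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that $G$ is strongly connected and aperiodic, and that
\begin{equation}\label{eq:cond}
b_{ij}\ge n\,(S\log nT)^C\qquad\text{for all }(i,j)\in E.
\end{equation}
Then the fiber is connected by moves of degree at most two. The pair sampler satisfies $n/2\le t_{\rm rel}\le100n$ for model \eqref{eq:with}, and $t_{\rm rel}=O(Sn^4)$ for model \eqref{eq:without}.
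\end{theorem}

Hence $t_{\rm rel}(nT\log S+\log\varepsilon^{-1})$ steps bring the sampler within total variation distance $\varepsilon$ of the conditional distribution, from any sample. The data need not be typical for the model. A chain of order $r$ is a first order chain on $r$-tuples with structural zeros, so the theorem also applies to higher order chains.

A direct implementation of one step takes time $T^{O(S^2)}$. The proof supplies a closely related chain that avoids this cost.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm:main}, for either model, given one element of $\Omega$ we can sample within total variation distance $\varepsilon$ of the uniform distribution on $\Omega$ in expected time polynomial in $S$, $n$, $T$ and $1/\varepsilon$.
\end{corollary}

Section 5 shows that the right side of \eqref{eq:cond} cannot be replaced by $n/4$. The next theorem needs no condition on the fiber.

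\begin{theorem}\label{thm:aux}
Let $T\ge4$. There is a table $X^*$ of $O(S^8)$ paths, depending only on $S$ and $T$, such that for any two tables $X,Y$ in the same fiber of either model, $X+X^*$ and $Y+X^*$ are connected by moves of degree at most two.
\end{theorem}

Append $X^*$ to the data, run the pair sampler, and record the first $n$ paths whenever the others equal the appended paths. By Theorem \ref{thm:aux}, the recorded chain is irreducible on $\Omega$. Its stationary distribution is uniform.

\section{Proofs of the main results}

We first show that, unless all count matrices are close to $b/n$, many pairs of paths are in very unlikely positions in their pair fibers. Near $b/n$ the class sizes are almost Gaussian. We extend them to an auxiliary system which is almost Gaussian everywhere, bound its gap, and compare the two systems.

Until Section \ref{sec:aux} we assume the hypotheses of Theorem \ref{thm:main}. Put
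\[
\bar x=b/n,\quad K=\min_E\bar x_{ij},\quad
\nu=(S\log nT)^{C_0},\quad\eta=e^{-\nu/2},\quad\delta=K^{-1/5},
\]
and $\bar p_{ij}=p_{ij}(b)$. We choose the absolute constant $C_0$ large, and then $C$ large in terms of $C_0$. Since $S\log nT\ge2$, these choices absorb all absolute constants, and $K$ exceeds any required fixed power of $\nu$.

Let $\cX$ be the set of tuples of classes $(x^k,s^k,t^k)_{k\le n}$ of samples in $\Omega$, with weights $\prod_kW(x^k,s^k,t^k)$. Let $\Pi_k$ average the $k$th path over its class, and put $\Pi=\prod_k\Pi_k$. The projection $\Pi$ commutes with every $E_{kl}$. Since $I-E_{kl}$ dominates both $I-\Pi_k$ and $I-\Pi_l$,
\[
\cL\ge\frac{n-1}2\sum_k(I-\Pi_k)\ge\frac{n-1}2(I-\Pi).
\]
Thus the gap of $\Omega$ is at least the smaller of $(n-1)/2$ and the gap of $\cX$. From now on we work with $\cX$.

\subsection{Unsettled pairs}

Call $\{k,l\}$ \emph{unsettled} in $X\in\cX$ if $J(x^k,x^l)>\nu$. Let $u(X)$ be the number of unsettled pairs.

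\begin{lemma}\label{lem:unsettled}
In each pair fiber of $\{k,l\}$, the tuples in which $\{k,l\}$ is unsettled carry at most a fraction $\eta$ of the weight. Consequently, for every $f$,
\begin{equation}\label{eq:potential}
\sum_Xw(X)u(X)f(X)^2\le2\cE(f)+n^2\eta\|f\|_w^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $x,y$ be the two count matrices at some point of the pair fiber. We construct a point $x',y'$ with the same endpoints and $J(x',y')=O(S^9\log T)$.

Decompose $x$ and $y$ as in \eqref{eq:skeleton}. Call a cycle in either decomposition heavy if its multiplicity is at least $2S^6$. The skeletons and the other cycles contain $O(S^9)$ transitions, and we leave them in place. Let $A$ be a connected component of the union of the heavy cycles. List its heavy cycles as $C_1,\dots,C_r$, where $r\le2S^2$, and put $c_A=\sum m_hC_h$. If they all come from $x$, or all from $y$, leave them in place and put $\lambda_A=1$ or $0$ respectively.

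Otherwise each path contributes at least $2S^6\ge S^3\sum|C_h|$ transitions to $c_A$. Let $v_h\in\{0,m_h\}$ be the number of copies of $C_h$ contributed by $x$. There is then $\lambda_A\in[0,1]$ such that the numbers
\[
v'_h=S^3+\lambda_A(m_h-2S^3)
\]
satisfy $\sum v'_h|C_h|=\sum v_h|C_h|$. Express $v'-v$ in the vectors $|C_1|\Be_h-|C_h|\Be_1$, $h\ge2$, where $\Be_h$ denotes a unit vector, and round the coefficients to the nearest integers. This changes each $v'_h$ by less than $S^3$. We obtain integers $0<v''_h<m_h$ with $\sum v''_h|C_h|=\sum v_h|C_h|$. Give $v''_h$ copies of $C_h$ to the first path and the rest to the second.

Lengths and imbalances are unchanged. Both new supports contain the component $A$, which meets both skeletons, so they are connected. After all components have been treated, we therefore have a point of the pair fiber with
\[
x'=\sum_A\lambda_Ac_A+O(S^9),\qquad y'=\sum_A(1-\lambda_A)c_A+O(S^9)
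\]
in the $\ell_1$ norm. The components have disjoint vertex sets, so $J$ vanishes on the two main terms. On nonnegative matrices of total at most $2T$, a change of $\ell_1$ size $D$ alters $H$ by $O((D+S^2)\log T)$. Hence $J(x',y')=O(S^9\log T)$.

The pair fiber has at most $S^4T^{S^2}$ points. By \eqref{eq:types}, an unsettled point has at most $\exp(-\nu+O(S^9\log T))$ times the weight of the point just constructed. This proves the first assertion. For the second, use $f^2\le2(f-E_{kl}f)^2+2(E_{kl}f)^2$ on the set where $\{k,l\}$ is unsettled, and sum over the pairs.
\end{proof}

For $\xi\in\R^E$ and $U\subset\cS$, the \emph{net flow} out of $U$ is the sum of $\xi$ over edges leaving $U$ minus its sum over edges entering $U$. For a count matrix of a path, and hence for $\bar x$, it has absolute value at most one.

\begin{lemma}\label{lem:cut}
Let $\xi\in\R^E$ satisfy $|\xi|=0$ and have all net flows at most $A$ in absolute value. If $|\xi_{ij}/\bar x_{ij}-g_i|\le r$ for all $(i,j)\in E$, then $\max_i|g_i|\le6Sr+2SA/K$.
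\end{lemma}

\begin{proof}
Assume $g_1\ge\dots\ge g_S$ and put $\Gamma=\max|g_i|$. Let $F$ and $F'$ be the sums of $\bar x$ over edges leaving and entering $\{1,\dots,h\}$, for $h<S$. Then $F\ge K$ and $|F-F'|\le1$. Therefore
\[
A\ge(g_h-r)F-(g_{h+1}+r)F'\ge(g_h-g_{h+1}-2r)F-\Gamma-r,
\]
and $g_h-g_{h+1}\le3r+(A+\Gamma)/K$. Since the entries of $\xi$ sum to zero, $g_1\ge-r$ and $g_S\le r$. Thus $\Gamma\le3Sr+S(A+\Gamma)/K$, and $K\ge2S$ gives the claim.
\end{proof}

Define a seminorm on $\R^E$ by
\[
\|\xi\|^2=\sum_E\frac{(\xi_{ij}-\bar p_{ij}\xi_{i+})^2}{\bar x_{ij}}
=\sum_E\frac{\xi_{ij}^2}{\bar x_{ij}}-\sum_i\frac{\xi_{i+}^2}{\bar x_{i+}}.
\]
It is at most $K^{-1/2}$ times the $\ell_1$ norm. Let $V$ be the space of real circulations $z$ on $G$ with $|z|=0$, and let $\Lambda=V\cap\Z^E$. Lemma \ref{lem:cut} with $g_i=z_{i+}/\bar x_{i+}$ gives
\begin{equation}\label{eq:relative}
|z_{ij}|/\bar x_{ij}\le7S\|z\|/\sqrt K\qquad(z\in V).
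\end{equation}
In particular $\|\cdot\|$ is a Euclidean norm on $V$.

By Wielandt's bound for primitive matrices, $G$ has a walk with exactly $S^2$ transitions from state $1$ to each state $i$. Let $\varphi_i$ be its count matrix. We describe a class $(x,s,t)$ by $(z,s,t)$, where
\begin{equation}\label{eq:z}
z=x-\bar x+\varphi_s-\varphi_t-\frac1n\sum_i\Delta_i\varphi_i .
\end{equation}
Then $z$ lies in a fixed coset $\Lambda'\subset V$ of $\Lambda$, and differs from $x-\bar x$ by at most $4S^2$ in the $\ell_1$ norm. Every tuple in $\cX$ satisfies $\sum_kz^k=0$. Put
\[
\cX^\circ=\{X\in\cX\mid\|z^k\|\le\nu\text{ for all }k\}.
\]

\begin{lemma}\label{lem:outside}
If $X\in\cX\setminus\cX^\circ$, then $u(X)\ge n/2$.
\end{lemma}

\begin{proof}
First let $x$ be the count matrix of a path in $G$, put $g_i=x_{i+}/\bar x_{i+}$, and suppose that
\begin{equation}\label{eq:sqrt}
\bigl(\sqrt{x_{ij}}-\sqrt{g_i\bar x_{ij}}\bigr)^2\le28\nu(1+g_i)\qquad\text{on }E.
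\end{equation}
Then $|x_{ij}-g_i\bar x_{ij}|\le40(1+g_i)\sqrt{\nu\bar x_{ij}}$. For $\Gamma=\max|g_i-1|$, Lemma \ref{lem:cut} applied to $x-\bar x$ gives
\[
\Gamma\le240S(2+\Gamma)\sqrt{\nu/K}+4S/K.
\]
Hence $\Gamma\le1/2$. It follows that $\|x-\bar x\|\le100S\sqrt\nu$, and so $\|z\|\le\nu$.

Now suppose $u(X)<n/2$. Then some $k$ belongs to no unsettled pair. Let $x=x^k$. If $x_{i+}>0$, then \eqref{eq:hel} gives, for every $l$,
\begin{equation}\label{eq:kl}
\Bigl(\sqrt{x^l_{ij}}-\sqrt{p_{ij}(x)x^l_{i+}}\Bigr)^2\le2\nu\bigl(1+x^l_{i+}/x_{i+}\bigr).
\end{equation}
Average over $l$, apply the triangle inequality in $\ell_2$, and multiply by $g_i$. We obtain
\[
\bigl(\sqrt{g_i\bar x_{ij}}-\sqrt{x_{ij}}\bigr)^2\le2\nu(1+g_i),
\]
which is trivially true also when $x_{i+}=0$. Thus $x$ satisfies \eqref{eq:sqrt}. Hence $1/2\le g_i\le3/2$ and $x_{i+}(\sqrt{p_{ij}(x)}-\sqrt{\bar p_{ij}})^2\le5\nu$.

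For any $l$ put $g'_i=x^l_{i+}/\bar x_{i+}$, so that $x^l_{i+}/x_{i+}\le2g'_i$. The last estimate and \eqref{eq:kl} give
\[
\Bigl(\sqrt{x^l_{ij}}-\sqrt{g'_i\bar x_{ij}}\Bigr)^2\le4\nu(1+2g'_i)+20\nu g'_i .
\]
So every $x^l$ satisfies \eqref{eq:sqrt}, and $X\in\cX^\circ$.
\end{proof}

\subsection{Gaussian approximation}

Put $\tau_t=\tau_t(\bar x)$ and
\[
w(z,s,t)=W(x,s,t)\,\prod_E\bar p_{ij}^{\,x_{ij}}\cdot
\frac{\prod_E(2\pi\bar x_{ij})^{1/2}}{\prod_i(2\pi\bar x_{i+})^{1/2}} .
\]
Since $\sum x^k=b$, replacing $W$ by $w$ multiplies all weights on $\cX$ by the same constant. We make this replacement.

\begin{lemma}\label{lem:gauss}
Every $(z,s,t)\in\Lambda'\times\cS^2$ with $\|z\|\le\nu$ is a class, and
\begin{equation}\label{eq:theta}
w(z,s,t)=\tau_t\,e^{-\|z\|^2/2}\,\theta(z,s,t),\qquad|\theta-1|\le\delta .
\end{equation}
Moreover, a tuple $X\in\cX^\circ$ has at most $14u(X)$ pairs with $\|z^k+z^l\|>\nu$.
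\end{lemma}

\begin{proof}
The matrix $x$ determined by \eqref{eq:z} is integral and has the required total and imbalances. By \eqref{eq:relative}, $x_{ij}/\bar x_{ij}=1+O(K^{-1/3})$. So $x$ is positive on $E$ and defines a class. Put
\[
D(x)=\sum_Ex_{ij}\log\frac{p_{ij}(x)}{\bar p_{ij}}=-H(x)-\sum_Ex_{ij}\log\bar p_{ij}.
\]
With $\mu_{ij}=x_{i+}\bar p_{ij}$ and $\psi(v)=v\log v-v+1$ we have $D(x)=\sum\mu_{ij}\psi(x_{ij}/\mu_{ij})$. Since $\psi(v)=\frac12(v-1)^2(1+O(|v-1|))$ near $1$,
\begin{equation}\label{eq:D}
D(x)=\tfrac12\|x-\bar x\|^2\bigl(1+O(K^{-1/3})\bigr)=\tfrac12\|z\|^2+O(K^{-1/4}).
\end{equation}
Also $\tau_t(x)/\tau_t=1+O(SK^{-1/3})$. Stirling's formula in \eqref{eq:whittle} now gives \eqref{eq:theta}.

The expansion \eqref{eq:D} holds for the midpoint of two such matrices as well. Hence on $\cX^\circ$
\[
J(x^k,x^l)=D(x^k)+D(x^l)-2D\Bigl(\frac{x^k+x^l}2\Bigr)\ge\tfrac14\|z^k-z^l\|^2-1,
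\]
and $\{k,l\}$ is unsettled if $\|z^k-z^l\|\ge\nu/4$. Let $N$ be the number of $k$ with $\|z^k\|>\nu/2$. For such $k$, the distances $\|z^k-z^l\|$ are at most $2\nu$. Their average over $l$ exceeds $\nu/2$, because $\sum z^l=0$. So at least $n/7$ of them are at least $\nu/4$, and $u(X)\ge nN/14$. At most $nN$ pairs have $\|z^k+z^l\|>\nu$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $d=\dim V$. There is $\kappa>0$ such that, for all $v\in V$ and $1/2\le a\le15$,
\[
\sum_{z\in\Lambda'}e^{-a\|z-v\|^2}=(1\pm10^{-4})\,\kappa\,a^{-d/2}.
\]
\end{lemma}

\begin{proof}
Simple cycles span the circulations of a strongly connected graph. So $V$ has a basis $f_1,\dots,f_d$ of vectors $|C'|C''-|C''|C'$, with $C',C''$ simple cycles. These vectors lie in $\Lambda$ and have norm at most $\beta=2S^2/\sqrt K$. It suffices to treat each coset of the lattice they generate. A vector $y$ of the dual lattice is determined by the integers $m_h=\langle y,f_h\rangle$, and $\|y\|^2\ge\sum m_h^2/(d\beta^2)$. By Poisson summation the relative error is at most
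\[
\Bigl(\sum_{m\in\Z}e^{-\pi^2m^2/(15d\beta^2)}\Bigr)^d-1\le10^{-4}.\qedhere
\]
\end{proof}

\subsection{An auxiliary system}

Put $\theta(z,s,t)=1$ for $\|z\|>\nu$, and define $\tilde w=\tau_te^{-\|z\|^2/2}\theta$ on all of $\Lambda'\times\cS^2$. Let $\tilde\cX$ consist of all tuples $(z^k,s^k,t^k)_{k\le n}$ with $\sum z^k=0$ whose initial frequencies minus terminal frequencies equal $\Delta$. For model \eqref{eq:with} we also require the given initial frequencies. Give $\tilde\cX$ the product weights $\tilde w$, and denote its form and gap by $\tilde\cE$ and $\tilde\lambda$. Then $\cX\subset\tilde\cX$, and the two weights agree on $\cX^\circ$. By Lemma \ref{lem:gauss}, every tuple of $\tilde\cX$ with all $\|z^k\|\le\nu$ lies in $\cX^\circ$.

We also need a labelled version. Take $n$ start labels and $n$ end labels, and assign an arbitrary state to each label. A \emph{labelled tuple} gives each coordinate $k$ a vector $z^k\in\Lambda'$, a start label and an end label, so that $\sum z^k=0$ and every label is used once. Its weight is the product of the $\tilde w$, evaluated at the states of the labels. The \emph{reference law} is obtained by replacing $\theta$ by $1$. Under it the vector $(z^k)$ and the two permutations of labels are independent, and the permutations are uniform.

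The next proof uses Caputo's reduction to three coordinates and his perturbation argument \cite{Ca}, together with the correlation operator of Carlen, Carvalho and Loss \cite{CCL}. The reduction was recently applied to binary matrices with fixed margins in \cite{FQW}. The passage from continuous to discrete Gaussians follows the convolution idea of Peikert \cite{Pe}.

\begin{lemma}\label{lem:labelled}
For every assignment of states to labels, the labelled system has gap at least $n/3$. In particular $\tilde\lambda\ge n/3$ for model \eqref{eq:with}.
\end{lemma}

\begin{proof}
For $n=2$ the gap is $1$. Let $n\ge3$ and condition on all but three coordinates $X_1,X_2,X_3$. We first consider the reference law.

After a translation, $z^1+z^2+z^3=0$ and the $z^k$ lie in one coset of $\Lambda$. The probability of $(z^1,z^2)$ is proportional to the centered Gaussian density with variances $\frac23I$ and covariance $-\frac13I$. This density is the convolution of $N(0,\frac1{30}I)$ with the law of a Gaussian pair $(v^1,v^2)$ with variances $\frac{19}{30}I$ and correlation $-\frac{10}{19}$.

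Given $(v^1,v^2)$, choose $\hat z^1,\hat z^2$ independently in the coset, with probabilities proportional to $e^{-15\|\hat z^k-v^k\|^2}$. By Lemma \ref{lem:poisson}, the laws of $(\hat z^1,\hat z^2)$ and $(z^1,z^2)$ agree pointwise within a factor $1\pm10^{-3}$. Expanding $\Ex[g(\hat z^1)\mid v^1]$ in Hermite polynomials gives
\[
-\tfrac{10}{19}\Var g(\hat z^1)\le\Cov(g(\hat z^1),g(\hat z^2))\le\bigl(\tfrac{10}{19}\bigr)^2\Var g(\hat z^1).
\]
Hence the self-adjoint operator $g\mapsto\Ex[g(z^2)\mid z^1]$ has spectrum in $[-0.53,0.28]$ on functions of mean zero. For a uniform permutation of three labels, the analogous operator equals $-1/2$ on functions of mean zero. The operator $R:g\mapsto\Ex[g(X_2)\mid X_1]$ is the tensor product of the three operators. So it too has spectrum in $[-0.53,0.28]$ on functions of mean zero.

The $3\times3$ matrix with diagonal entries $1$ and other entries $r$ has eigenvalues $1+2r$ and $1-r$. The spectral theorem for $R$ therefore gives
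\[
\Var\sum_{k=1}^3g_k(X_k)\le1.56\sum_{k=1}^3\Var g_k(X_k).
\]
Restoring $\theta$ multiplies the constant by at most $((1+\delta)/(1-\delta))^3$, so it stays below $5/3$. For $f$ of mean zero, take $g_k=\Ex[f\mid X_k]$. The identity $\sum\Var g_k=\Cov(f,\sum g_k)$ and the Cauchy--Schwarz inequality give $\sum\Var g_k\le\frac53\Var f$. Thus the system of three coordinates has gap at least $3-\frac53=\frac43$.

For a triple $B$ of indices, let $\cL_B$ be the sum of $I-E_{kl}$ over the pairs in $B$. We have shown that $\cL_B^2\ge\frac43\cL_B$. The projections belonging to disjoint pairs commute, so their products are positive semidefinite. Therefore
\[
\cL^2\ge\sum_B\cL_B^2-(n-3)\cL\ge\Bigl(\frac43(n-2)-(n-3)\Bigr)\cL\ge\frac n3\cL .
\]
Changes of two coordinates connect all labelled tuples, so the kernel of $\cL$ consists of the constants. This proves the first assertion. Forgetting labels maps the labelled system onto $\tilde\cX$, and each pair fiber onto a pair fiber, in each case with constant multiplicity. This gives the second.
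\end{proof}

\subsection{Changing the initial frequencies}

For model \eqref{eq:without} the sampler must also pass between fibers of \eqref{eq:with}. For two states this was the role of the type II and sliding moves of \cite{HT}.

We use the following fact. Let $M(c)>0$ be given for all $c\in\Z_{\ge0}^S$ with $\sum c_i=m$. Call $c$ and $c-\Be_i+\Be_j$, $i\ne j$, adjacent. Suppose that every partial derivative of order $m-2$ of the polynomial $\sum_cM(c)y^c$ has a Hessian with at most one positive eigenvalue. Then, for $g$ with $\sum M(c)g(c)=0$,
\begin{equation}\label{eq:lorentz}
\sum_cM(c)g(c)^2\le m\sum_{\{c,c'\}\text{ adjacent}}\min(M(c),M(c'))\,(g(c)-g(c'))^2 .
\end{equation}
Indeed, the polynomial is Lorentzian, so its polarization is strongly log-concave \cite[Theorem 2.30 and Proposition 3.1]{BH}. The down-up walk of the polarization has spectral gap at least $1/m$ \cite[Theorem 1.1]{ALOV}. It projects to a walk between adjacent vectors that is reversible for $M$, which gives \eqref{eq:lorentz}. For $m\le1$ no hypothesis is needed.

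\begin{lemma}\label{lem:initial}
For model \eqref{eq:without}, $\tilde\lambda\ge1/(100Sn^2)$.
\end{lemma}

\begin{proof}
The initial and terminal frequencies have the form $\Delta^++c$ and $\Delta^-+c$, where $\Delta^\pm$ are the positive and negative parts of $\Delta$, $c\in\Z_{\ge0}^S$, and $\sum c_i=m:=n-\sum\Delta_i^+$. The tuples with a given $c$ form a \emph{slice}. Up to a constant factor its weight is
\begin{equation}\label{eq:M}
M(c)=Z\prod_i\frac{\tau_i^{c_i}}{c_i!\,(c_i+|\Delta_i|)!},
\end{equation}
where $Z$ is the expectation of $\prod_k\theta(z^k,s^k,t^k)$ under the reference law, for labels having these frequencies. Note that $Z$ is defined for every assignment of states to labels.

Fix the states of all labels except the start labels $1,2$ and the end labels $1,2$. Let $Z_{ij}$ be the value of $Z$ when both labels $1$ have state $i$ and both labels $2$ have state $j$. We claim that there are positive numbers $Z_0,q_1,\dots,q_S$ with
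\begin{equation}\label{eq:Zij}
Z_{ij}=Z_0\,q_iq_j\bigl(1+O(S^2\delta/n)\bigr).
\end{equation}

To see this, give the start labels $1,2$ a most frequent state among the other start labels, and do the same for the end labels. Let $Z_0$ be the resulting value of $Z$, and take expectations in the resulting labelled system. Put $N=\max(2,\lceil n/S\rceil)$. After renumbering, the start labels $1,\dots,N$ share a state, and so do the end labels $1,\dots,N$. The law is invariant under permutations of either group.

For $h\le N$, let $\rho_h^i=1+O(\delta)$ be the factor by which $\prod\theta$ changes if both labels $h$ are given state $i$. The factor for the two changes defining $Z_{ij}$ is $\rho_1^i\rho_2^j$, unless one coordinate carries both a label $1$ and a label $2$. By symmetry this event has probability at most $2/(N-1)$. Thus
\[
Z_{ij}/Z_0=\Ex[\rho_1^i\rho_2^j]+O(S\delta/n).
\]
Within a pair fiber, at most four terms of $F_i=\sum_{h\le N}\rho_h^i$ vary, each by $O(\delta)$. Lemma \ref{lem:labelled} gives $\Var F_i=O(n\delta^2)$. By symmetry,
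\[
\Cov(F_i,F_j)=N\Cov(\rho_1^i,\rho_1^j)+N(N-1)\Cov(\rho_1^i,\rho_2^j).
\]
Hence $\Cov(\rho_1^i,\rho_2^j)=O(S^2\delta^2/n)$. This proves \eqref{eq:Zij} with $q_i=\Ex\rho_1^i$.

Now let $\sum c_i=m-2$. The Hessian of the $c$th derivative of the generating polynomial of $M$ has entries $(c+\Be_i+\Be_j)!\,M(c+\Be_i+\Be_j)$. By \eqref{eq:M} and \eqref{eq:Zij}, it is congruent by a diagonal matrix to
\[
{\bf1}{\bf1}^\top-\operatorname{diag}\Bigl(\frac1{c_i+|\Delta_i|+2}\Bigr)+Q,
\]
where $Q$ is symmetric with operator norm $O(S^3\delta/n)<1/n$. Since $c_i+|\Delta_i|+2\le n$, this is a rank one matrix plus a negative definite one. Therefore \eqref{eq:lorentz} applies.

Let $c'=c-\Be_i+\Be_j$ be adjacent to $c$. Interchanging $c$ and $c'$ if necessary, assume $\tau_j\ge\tau_i$. For a pair fiber $\cF$, let $M_\cF(c)$ be the weight of its part in the slice $c$. Each tuple of this slice has a pair of coordinates that includes both a start at $i$ and an end at $i$. In the corresponding pair fiber, the slice $c$ allows at most four arrangements of endpoints. Changing that start and that end to $j$ gives an arrangement in the slice $c'$. Thus $M_\cF(c')\ge M_\cF(c)/5$. Normalizing $M(c)$ to be the weight of the slice, we obtain
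\[
M(c)\le5\sum_\cF\min(M_\cF(c),M_\cF(c')).
\]
Within a pair fiber, each slice is adjacent to at most $2S$ others. Insert the last bound in \eqref{eq:lorentz}, and use $(g(c)-g(c'))^2\le2(g(c)-\mu)^2+2(g(c')-\mu)^2$ in each pair fiber. This gives
\[
\|g\|_{\tilde w}^2\le20Sn\,\tilde\cE(g)
\]
for every function $g$ of $c$ with mean zero.

Finally let $f$ have mean zero, and let $g$ be its conditional expectation given $c$. Lemma \ref{lem:labelled} in each slice gives $\|f-g\|_{\tilde w}^2\le(3/n)\tilde\cE(f)$. Hence
\[
\tilde\cE(g)\le2\tilde\cE(f)+n^2\|f-g\|_{\tilde w}^2\le4n\tilde\cE(f).
\]
It follows that $\|f\|_{\tilde w}^2\le(3/n+80Sn^2)\tilde\cE(f)$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f$ be a function on $\cX$. Define $\tilde f$ on $\tilde\cX$ to be $f$ on $\cX^\circ$ and zero elsewhere. We claim that
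\begin{equation}\label{eq:compare}
\tilde\cE(\tilde f)\le29\,\cE(f)+15n^2\eta\|f\|_w^2 .
\end{equation}
Only pair fibers $\cF$ of $\tilde\cX$ that meet $\cX^\circ$ contribute. On a pair fiber of $\{k,l\}$ the midpoint $v=(z^k+z^l)/2$ is constant.

If $\|v\|>\nu/2$, take $\mu=0$ in the definition of $\tilde\cE$. By Lemma \ref{lem:gauss}, these pair fibers contribute at most $14\sum_Xw(X)u(X)f(X)^2$ in total.

If $\|v\|\le\nu/2$, every point of $\cF\setminus\cX^\circ$ has $\|z^k-v\|>\nu/2$. For fixed endpoints, the weight on $\cF$ is proportional to $e^{-\|z^k-v\|^2}$ within a factor $(1\pm\delta)^2$. Lemma \ref{lem:poisson} gives
\[
\sum_{\|z-v\|>\nu/2}e^{-\|z-v\|^2}\le e^{-\nu^2/8}\sum_ze^{-\|z-v\|^2/2}
\le2^{S^2}e^{-\nu^2/8}\sum_ze^{-\|z-v\|^2}.
\]
So $\tilde w(\cF\setminus\cX^\circ)\le\eta\,w(\cF\cap\cX^\circ)$. Let $\mu$ be the $w$-mean of $f$ on $\cF\cap\cX$, which is a pair fiber of $\cX$. Then
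\[
\sum_\cF\tilde w\,(\tilde f-\mu)^2\le\sum_{\cF\cap\cX}w\,(f-\mu)^2+\eta\sum_{\cF\cap\cX}wf^2 .
\]
These pair fibers contribute at most $\cE(f)+n^2\eta\|f\|_w^2$. Together with \eqref{eq:potential}, this proves \eqref{eq:compare}.

Now subtract a constant from $f$ so that $\sum_{\cX^\circ}wf=0$. Then $\tilde f$ has mean zero. By Lemma \ref{lem:outside},
\[
\|f\|_w^2\le\frac{\tilde\cE(\tilde f)}{\tilde\lambda}+\frac2n\sum_Xw(X)u(X)f(X)^2 .
\]
Apply \eqref{eq:potential} and \eqref{eq:compare}. The terms containing $\eta$ amount to $O(Sn^4\eta)\|f\|_w^2\le\frac12\|f\|_w^2$, so
\[
\|f\|_w^2\le(58/\tilde\lambda+8/n)\,\cE(f).
\]
Centering $f$ at its mean on $\cX$ can only decrease the left side. Thus the gap of $\cX$ is at least $n/182$ for model \eqref{eq:with}, and at least a constant times $1/(Sn^2)$ for model \eqref{eq:without}. This gives the upper bounds on $t_{\rm rel}$, and a positive gap implies connectivity.

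For the lower bound, take a nonzero function of the first path with mean zero. It satisfies $\cE(f)\le(n-1)\|f\|_w^2$, whence $t_{\rm rel}\ge n/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\varepsilon<e^{-\nu/4}$, sample exactly by dynamic programming over the position, the current state and the partial sufficient statistic. This takes time $(nT)^{O(S^2)}\le1/\varepsilon$.

Otherwise we use $\tilde\cX$. Take $f=1$ in \eqref{eq:potential} and \eqref{eq:compare}. By Lemma \ref{lem:outside} and the bound on $\tilde\lambda$, the set $\cX^\circ$ has probability $1-O(Sn^4\eta)$ in both $\cX$ and $\tilde\cX$. The two normalized distributions are therefore within distance $\varepsilon/3$.

Start from the classes of the given sample, and repeatedly resample a uniform pair according to $\tilde w$. The logarithm of the probability of the starting point is polynomially bounded in absolute value. By Lemmas \ref{lem:labelled} and \ref{lem:initial}, polynomially many steps bring the chain within distance $\varepsilon/3$ of equilibrium.

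For one step, propose the endpoints with probabilities proportional to $\tau_{t^k}\tau_{t^l}$, and $z^k\in\Lambda'$ with probability proportional to $e^{-\|z^k-v\|^2}$. Accept with probability one half of the product of the two values of $\theta$, and repeat until acceptance. The values of $\theta$ are computed from \eqref{eq:whittle} by determinants. The short independent vectors in Lemma \ref{lem:poisson} can be converted into a basis of $\Lambda$ with Gram--Schmidt norms at most $2S^2/\sqrt K$. Given such a basis, the discrete Gaussian can be sampled in polynomial time \cite{GPV,BLPRS}. Polynomial precision keeps the total numerical error below $\varepsilon/3$.

If the final tuple lies in $\cX^\circ$, draw each path uniformly from its class as in \cite{KMUW}. Otherwise return the given sample.
\end{proof}

\subsection{Proof of Theorem \ref{thm:aux}}\label{sec:aux}

Let $\sigma$ denote the sufficient statistic of the model. We first pass from $X$ to $Y$ by changing one letter at a time, keeping $\sigma$ within $\ell_1$ distance $O(S^5)$ of $\sigma(X)$.

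By moves of degree one, rewrite every path of $X$ and $Y$ as its skeleton with the cycle powers of \eqref{eq:skeleton} inserted. Number the paths of $X$ and $Y$ as $\omega_k$ and $\omega'_k$. For each $k$, the positions split into $O(S^2)$ intervals, on each of which both paths are periodic with periods at most $S$. For $0\le\lambda\le1$, let $\omega_k(\lambda)$ follow $\omega'_k$ on the first $\lfloor\lambda|I|\rfloor$ positions of each interval $I$, and $\omega_k$ on the others. Then
\[
\sigma(\omega_k(\lambda))=(1-\lambda)\sigma(\omega_k)+\lambda\sigma(\omega'_k)+O(S^3),
\]
with no error for $\lambda\in\{0,1\}$. The polytope
\[
\Bigl\{\lambda\in[0,1]^n\Bigm|\sum_k\lambda_k\bigl(\sigma(\omega'_k)-\sigma(\omega_k)\bigr)=0\Bigr\}
\]
has vertices $(0,\dots,0)$ and $(1,\dots,1)$. Join them by a path of edges. Along an edge, all but at most $S^2+S+1$ coordinates are fixed at $0$ or $1$. So the tables $\{\omega_k(\lambda_k)\}$ have error $O(S^5)$. At most $O(S^4)$ letters change simultaneously, and we change them one by one.

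We now realize each change of a letter by moves. Identify paths of the same class, since they differ by a move of degree one. Let $\cB$ be the set of paths that equal $1$ outside some three consecutive positions. It has $O(S^3)$ classes. Let $X^*$ contain $C'S^5$ paths of each, for a large constant $C'$. Put
\[
A_i=i1\cdots1,\qquad B_i=1\cdots1i,\qquad P_{ij}=1ij1\cdots1,\qquad F=1\cdots1.
\]
Since $T\ge4$, the paths $P_{1i}$ and $P_{i1}$ have the same class. For model \eqref{eq:with} define the integer combination
\[
R(\omega)=A_{s_1}+(B_{s_T}-P_{s_T1})+\sum_{r=1}^{T-1}(P_{s_rs_{r+1}}-P_{s_r1}).
\]
For model \eqref{eq:without} replace $B_{s_T}-P_{s_T1}$ by $F-A_{s_T}$. Extend $R$ additively. On tables of a given size, $R$ is an affine function of $\sigma$ with Lipschitz constant $O(1)$ in the $\ell_1$ norm. In particular it is unchanged by moves.

For each $\beta\in\cB$, the difference $\beta-R(\beta)$ is a sum of $O(1)$ moves of degree at most two within $\cB$. Indeed, it is zero for $A_i$ and $P_{ij}$, and in model \eqref{eq:with} also for $B_i$. If the assertion holds for three of the four paths in a move of degree two within $\cB$, it holds for the fourth. In model \eqref{eq:without}, the move $\{A_i,B_i\}\leftrightarrow\{P_{i1},F\}$ therefore covers $B_i$. In both models the moves
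\[
\{ij1\cdots1,\ P_{i1}\}\leftrightarrow\{A_i,\ P_{ij}\},\qquad
\{1\cdots1ij,\ P_{j1}\}\leftrightarrow\{B_j,\ P_{ij}\}
\]
complete the case of paths equal to $1$ outside two consecutive positions. The crossing $\{ijh,\,1j1\}\leftrightarrow\{ij1,\,1jh\}$, padded with ones, covers the rest of $\cB$.

When the first part of the proof has reached a table $Z$, we maintain the table
\[
Z+\bigl(X^*+R(X)-R(Z)\bigr).
\]
The term in parentheses contains at least $C'S^5/2$ paths of every class in $\cB$. Suppose the next step changes $\omega$ to $\omega'$ at position $r$. Let $\beta,\beta'\in\cB$ agree with $\omega,\omega'$ respectively at positions within distance one of $r$, and equal $1$ elsewhere. Apply the move $\{\omega,\beta'\}\to\{\omega',\beta\}$. This adds $\beta-\beta'$ to the term in parentheses. By $O(1)$ further moves within $\cB$, replace this addition by
\[
R(\beta)-R(\beta')=R(\omega)-R(\omega').
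\]
No frequency becomes negative, and the required form is restored. At the end $R(Y)=R(X)$, so we have reached $Y+X^*$. \qed

\section{An example}

Let $S=6$ and $T\ge8$, and let $n$ be divisible by four. For $i\in\{1,2\}$ and $j\in\{3,4\}$, a path of \emph{type} $(i,j)$ is
\[
5\,6\,\underbrace{i\cdots i}_{r+1}\,\underbrace{j\cdots j}_{T-5-r}\,5\,6,\qquad0\le r\le T-6 .
\]
Take $n/4$ paths of each type, all with $r=1$. The graph $G$ is strongly connected and aperiodic, and every positive count is at least $n/4$.

Since $\Delta_5=n$ and $\Delta_6=-n$, in either model every path of every table in the fiber starts at $5$ and ends at $6$. Each path leaves state $6$ at least once, and $b_{6+}=n$. So each path has one of the four types.

Let $U_{ij}$ be the sum of $r$ over the paths of type $(i,j)$. The transition counts of a subtable determine the number of paths of each type, and the row and column sums of its $2\times2$ matrix $(U_{ij})$. If a type is absent, they determine the whole matrix. Hence moves of degree at most three preserve $(U_{ij})$.

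On the other hand, we can increase $r$ by one in one path of each of the types $(1,3)$ and $(2,4)$, and decrease it by one in one path of each other type. This stays in the fiber and changes $(U_{ij})$. The fiber is therefore not connected by moves of degree at most three, however large $n$ and $T$ are.

\section{Concluding remarks}

For any number of states, moves of degree two give a rapidly mixing sampler on fibers with a strongly connected aperiodic graph, once each observed transition occurs $(S\log nT)^C$ times per path on average. With a fixed set of auxiliary paths they give an irreducible sampler on every fiber.

Some questions remain. We have not estimated $C$, and \eqref{eq:cond} forces $T\ge(S\log nT)^C$. Short paths are thus covered only by Theorem \ref{thm:aux}, which gives no bound on the running time. We do not know whether the logarithm can be removed from \eqref{eq:cond}. We have also not tried to optimize the bound $O(Sn^4)$, which reflects the cost of moving between fibers of \eqref{eq:with} inside one fiber of \eqref{eq:without}.

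\end{document}
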